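# The Inverse Implementation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** A utility function, quasilinear or not, determines a set of implementable assignments and a set of pairwise stable matches. We ask whether these, observed without prices or utilities, determine the utility function. At best they do so up to a relabeling of each type's utility scale and each decision's price scale. We settle the question for real-analytic utility functions, on compact connected domains of any dimension, under which some assignment is not implementable. If single crossing holds with respect to a pair of scalar indices, only the orders defined by the indices are revealed. In every other case one suitably chosen assignment, or the stable match of one suitably chosen market, determines the function within this class up to relabeling. So do the assignments that use at most five decisions. With multidimensional types, a twist condition and a generic condition on income effects give identification among all continuous utility functions.

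**Keywords:** Implementation, Identification, Imperfectly Transferable Utility, Single Crossing, Inverse Optimal Transport

***JEL* Classification Numbers:** C14, C78, D82.

## 1 Introduction

Theories of screening and matching take preferences as given and ask which assignments can be sustained by prices. Rochet (1987) answers this question for quasilinear utility. Nöldeke and Samuelson (2018), henceforth NS, drop quasilinearity. They describe preferences by a *generating function* $\phi(x,y,v)$, the utility of type $x$ from decision (or partner) $y$ at price $v$, and characterize implementable assignments and stable matches by means of a Galois connection.

This paper runs their construction backward. Suppose we see who chooses what, but never see a price or a utility level. How much of $\phi$ can be recovered?

Two findings of NS bear on the answer. First, all generating functions satisfying strict single crossing implement the same assignments, so that the data may reveal very little. Second, without quasilinearity an assignment may be implementable at some utility levels and not at others. The data therefore carry information about income effects. But they pool that information over unobserved levels, and a rival model is free to explain each observation at a level of its own choosing.

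We show that, in the analytic class, single crossing is the only obstacle. Section 2 introduces the model and the *relabelings* of utilities and prices that no data on assignments can detect. Section 3 deals with single crossing. Section 4 contains the main result. It concerns real-analytic generating functions on connected domains under which some assignment is not implementable. Any such function that fails single crossing is determined within this class, up to relabeling, by one suitably chosen assignment or stable match. No twist or nondegeneracy condition is needed, and the dimensions of the two sides are arbitrary.

Section 5 dispenses with analyticity. If types are multidimensional, a twist condition holds, and income effects move the boundaries between market segments, then $\phi$ is determined among all continuous generating functions. Section 6 shows that smoothness and the twist condition alone do not suffice.

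The closest identification results we know assume transferable utility. Fox (2010) recovers features of the surplus, such as ratios of complementarities, from matches. Chiappori, Oreffice, and Quintana-Domeque (2012) recover the indices in an index model. In the literature on inverse optimal transport, González-Sanz, Groppe, and Munk (2024) identify translation-invariant costs with the help of potentials or optimal values, and Peyré, Poon, and Tron (2026) show that one sufficiently curved optimal map determines a bilinear cost up to scale. In these problems the optimality conditions are linear in the unknown function and there are no utility levels to recover. Work beyond the quasilinear case has drawn on random utility shocks (Galichon, Kominers, and Weber, 2019), while nonparametric hedonic analysis draws on observed prices (Heckman, Matzkin, and Nesheim, 2010). We use neither. Other debts are recorded where they arise.

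## 2 Implementation and Relabeling

### 2.1 Basic Ingredients

Throughout, $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are compact. Each is the closure of its interior, and the interiors $X^\circ$ and $Y^\circ$ are nonempty and connected. We call elements of $X$ types and elements of $Y$ decisions. In the matching interpretation, $y$ is a partner's type and the price $v$ is that partner's utility. A pair $z=(y,v)$ is a *contract*, and a pair $w=(x,u)$ is a *state*. We write $\phi(x,z)$ for $\phi(x,y,v)$.

**Assumption 1.** *The function $\phi:X\times Y\times\mathbb R\to\mathbb R$ is continuous, and each $\phi(x,y,\cdot)$ is a decreasing bijection of $\mathbb R$.*

Let $\psi(y,x,\cdot)$ be the inverse of $\phi(x,y,\cdot)$. Exchanging $(X,\phi)$ with $(Y,\psi)$ gives the *dual model*, in which states and contracts trade places. Objects belonging to a rival generating function $\hat\phi$ carry hats.

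A tariff $\boldsymbol v:Y\to\mathbb R$ is *flat* if $\phi(x,y,\boldsymbol v(y))$ is independent of $y$ for every $x$.

**Assumption 2.** *On $X^\circ\times Y^\circ\times\mathbb R$, the function $\phi$ is real analytic with $\phi_v<0$. There is no flat tariff.*

Both assumptions pass to the dual model.

### 2.2 Supportable Sets

An assignment $\boldsymbol y:X\to Y$ is *implementable* if, for some bounded tariff $\boldsymbol v$, each $\boldsymbol y(x)$ maximizes $\phi(x,y,\boldsymbol v(y))$. For bounded profiles, let
$$\Phi\boldsymbol v(x)=\sup_y\phi(x,y,\boldsymbol v(y)),\qquad \Psi\boldsymbol u(y)=\sup_x\psi(y,x,\boldsymbol u(x)).$$
Call $S\subseteq X\times Y$ *supportable* if there are profiles with $\boldsymbol u=\Phi\boldsymbol v$ and $\boldsymbol v=\Psi\boldsymbol u$ such that $\boldsymbol u(x)=\phi(x,y,\boldsymbol v(y))$ on $S$.

We use the following results of NS (Corollary 1 and Propositions 2, 4 and 5). We have $\Phi\Psi\boldsymbol u\le\boldsymbol u$ and $\Psi\Phi\Psi=\Psi$. The images of $\Phi$ and $\Psi$ consist of continuous profiles, so the closure of a supportable set is supportable. An assignment is implementable if and only if its graph is supportable. A finite measure on $X\times Y$ is a *pairwise stable match*, in the market whose type distributions are its marginals, if and only if its support is supportable.

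A *menu* is a nonempty bounded set of contracts.

**Lemma 1.** *Under Assumption 1, for any menu $C$, the set of pairs $(x,y)$ such that some contract $(y,t)$ is optimal in $C$ for $x$ is supportable.*

*Proof.* Put $\boldsymbol u_0(x)=\sup_{z\in C}\phi(x,z)$, $\boldsymbol v=\Psi\boldsymbol u_0$ and $\boldsymbol u=\Phi\boldsymbol v$. Then $\boldsymbol v=\Psi\boldsymbol u$, and $t\ge\boldsymbol v(y)$ for all $(y,t)\in C$. If $(y,t)$ is optimal for $x$, then
$$\boldsymbol u(x)\ge\phi(x,y,\boldsymbol v(y))\ge\phi(x,y,t)=\boldsymbol u_0(x)\ge\boldsymbol u(x).\qquad\blacksquare$$

A flat tariff implements every assignment. Conversely, if an assignment with dense graph is implementable, then $X\times Y$ is supportable and there is a flat tariff. The second part of Assumption 2 thus says only that the model rules something out.

### 2.3 Relabelings and Round Trips

We say that $\hat\phi$ is a *relabeling* of $\phi$ if
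$$\hat\phi(x,y,b(y,v))=a(x,\phi(x,y,v))\tag{1}$$
for continuous functions $a$ and $b$ such that all $a(x,\cdot)$ and $b(y,\cdot)$ are increasing bijections of $\mathbb R$. This is an equivalence relation, and it preserves supportable sets. It treats the two sides symmetrically, because (1) can be written as $\hat\psi(y,x,a(x,u))=b(y,\psi(y,x,u))$. Legros and Newman (2007) use such transformations to define transferable-utility representations.

Fix a base point $(x_0,y_0)$. Start from the price $t$ for $y_0$. Find the price of $y$ that leaves $x$ indifferent, and then the price of $y_0$ that leaves $x_0$ indifferent to this second contract. The result is the *round trip*
$$h_{xy}(t)=\psi\big(y_0,x_0,\phi(x_0,y,\psi(y,x,\phi(x,y_0,t)))\big).$$
Each $h_{xy}$ is an increasing homeomorphism of $\mathbb R$, and $h_{x_0y_0}$ is the identity.

**Lemma 2.** *Suppose $\phi$ and $\hat\phi$ satisfy Assumption 1, and fix any base point.*

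*[2.1] There is a flat tariff for $\phi$ if and only if its round trips have a common fixed point.*

*[2.2] If (1) holds, then $\beta=b(y_0,\cdot)$ satisfies*
$$\beta\circ h_{xy}=\hat h_{xy}\circ\beta\quad\text{for all }(x,y).\tag{2}$$
*Conversely, if a homeomorphism $\beta$ of $\mathbb R$ satisfies (2), then (1) holds for continuous $a,b$ such that $b(y_0,\cdot)=\beta$ and all $a(x,\cdot)$, $b(y,\cdot)$ are homeomorphisms with the same direction of monotonicity as $\beta$.*

*Proof.* If $\boldsymbol v$ is flat, every round trip fixes $\boldsymbol v(y_0)$. If every round trip fixes $t$, then $\psi(y,x,\phi(x,y_0,t))$ is independent of $x$ and defines a flat tariff.

Applying (1) at each of the four steps of a round trip gives (2). For the converse, put
$$a(x,u)=\hat\phi(x,y_0,\beta(\psi(y_0,x,u))),\qquad b(y,v)=\hat\psi(y,x_0,a(x_0,\phi(x_0,y,v))).$$
Given $(x,y,v)$, choose $t$ with $\phi(x,y_0,t)=\phi(x,y,v)$. Then
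$$a(x_0,\phi(x_0,y,v))=\hat\phi(x_0,y_0,\beta(h_{xy}(t)))=\hat\phi(x_0,y_0,\hat h_{xy}(\beta(t))).$$
By the definition of $\hat h_{xy}$, this gives $b(y,v)=\hat\psi(y,x,\hat\phi(x,y_0,\beta(t)))$, which is (1). ∎

**Remark 1 (Round Trips).** If $\phi=f(x,y)-v$, then $h_{xy}$ is translation by the cross difference $f(x,y)-f(x,y_0)-f(x_0,y)+f(x_0,y_0)$. Round trips thus play the part of the shortest cycles in Rochet (1987), whose condition Tian and Hu (2024) extend beyond quasilinearity. Lemma 2 is an instance of the geometric principle that a connection is determined, up to a change of gauge, by its holonomy. ∎

## 3 Single Crossing

We say that $\phi$ satisfies *single crossing* if there are continuous indices $\iota:X\to\mathbb R$ and $\kappa:Y\to\mathbb R$ such that, whenever $\phi(x,y,v)=\phi(x,y',v')$, we have for all $x'$
$$\operatorname{sgn}\big[\phi(x',y',v')-\phi(x',y,v)\big]=\operatorname{sgn}\big[(\iota(x')-\iota(x))(\kappa(y')-\kappa(y))\big].\tag{3}$$
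When $X$ and $Y$ are intervals and the indices are identities, this is the strict single crossing condition of NS. A set is *comonotone* if the product on the right of (3) is nonnegative for any two of its elements $(x,y)$ and $(x',y')$.

**Proposition 1.** *Suppose $\phi$ satisfies Assumption 1 and single crossing.*

*[1.1] A set is supportable if and only if it is comonotone.*

*[1.2] If $\phi$ satisfies Assumption 2, then some $\hat\phi$ satisfying Assumptions 1 and 2 has the same supportable sets and is not a relabeling of $\phi$.*

The first part is essentially known (NS, Propositions 12 and 13; Tian and Hu, 2024). It says that $\phi$ cannot be distinguished from $\iota(x)\kappa(y)-v$, whatever its income effects. Appendix A.1 gives a proof.

## 4 Identification of Analytic Generating Functions

### 4.1 The Main Result

**Proposition 2.** *Suppose $\phi$ satisfies Assumptions 1 and 2 and does not satisfy single crossing. Then $\phi$ has an implementable assignment $\boldsymbol y^*$ and a pairwise stable match $\lambda^*$ such that, for every $\hat\phi$ satisfying Assumptions 1 and 2, the following are equivalent.*

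*[2.1] $\hat\phi$ is a relabeling of $\phi$.*

*[2.2] $\boldsymbol y^*$ is implementable under $\hat\phi$.*

*[2.3] $\lambda^*$ is pairwise stable under $\hat\phi$.*

*[2.4] Every assignment with at most five values that is implementable under $\phi$ is implementable under $\hat\phi$.*

*[2.5] Every match of at most twelve couples (repeated types allowed) that is pairwise stable under $\phi$ is pairwise stable under $\hat\phi$.*

The objects $\boldsymbol y^*$ and $\lambda^*$ depend on $\phi$ but not on the rival. Conditions [2.4] and [2.5] are one-sided: within the class, no model permits everything that $\phi$ permits and something more.

**Remark 2 (When Single Crossing Fails).** Under single crossing, the vector of marginal rates of substitution $-\phi_y/\phi_v$ depends on $x$ only through $\iota(x)$. If its derivative in $x$ had rank two or more somewhere, $\iota$ would be injective on a two-dimensional disc, which is impossible. One point of rank at least two therefore suffices for Proposition 2. The proposition also covers one-dimensional models such as $(x-y)^3-v$ on $[0,1]^2$. ∎

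The proof finds finite patterns of indifference that are rigid enough to determine the round trips, and then fits infinitely many of them into one assignment.

### 4.2 Tangencies

We first remove the dimensions from the problem. A continuous curve $\mathbb R\to\mathbb R^n$ can be approximated by an analytic one to within any positive continuous error function (Carleman, 1927). Apply this to a path in $X^\circ$ that visits every point of a countable dense set at arbitrarily late times. Take an error that tends to zero and is smaller than the distance to the boundary. We obtain an analytic curve $\gamma:\mathbb R\to X^\circ$ with dense image. Let $\delta:\mathbb R\to Y^\circ$ be a similar curve.

The *reduced model* is the analytic function $\phi(\gamma(x),\delta(y),v)$ on $\mathbb R^3$, which we again write as $\phi(x,y,v)$. We reduce $\hat\phi$ along the same curves. By density, the round trips of the reduced model have no common fixed point, and a continuous $\beta$ that satisfies (2) in the reduced model does so in the original one.

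In the reduced model, the indifference curve of the state $(x,u)$ is $y\mapsto\psi(y,x,u)$. The indifference curves of type $x$ are the solutions of
$$dv/dy=s(x,y,v),\qquad s=-\phi_y/\phi_v.$$
Two types are *twins* if they have the same indifference curves, that is, the same function $s(x,\cdot)$. A *tangency* consists of a contract $z$ and types $x_1,x_2$ that are not twins, such that
$$s(x_1,z)=s(x_2,z),\qquad s_x(x_1,z)\neq0,\qquad s_x(x_2,z)\ne0.$$
Equal marginal rates at distant types are also central to the analysis of screening without single crossing in Araujo and Moreira (2010). The next lemma is proved in Appendix A.2.

**Lemma 3.** *Suppose $\phi$ satisfies Assumptions 1 and 2. If neither the reduced model nor its dual has a tangency, then $\phi$ satisfies single crossing.*

### 4.3 Blocks

A *block* is a finite connected bipartite graph whose vertices are contracts $z_i=(y_i,v_i)$ and states $w_j=(x_j,u_j)$ of the reduced model, such that
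$$u_j\ge\phi(x_j,y_i,v_i),\quad\text{with equality exactly when $w_j$ and $z_i$ are linked.}$$
Its *pairs* are the points $(\gamma(x_j),\delta(y_i))\in X\times Y$ that correspond to links. The rival $\hat\phi$ *supports* the block if there are numbers $\hat u_j,\hat v_i$ with $\hat u_j\ge\hat\phi(x_j,y_i,\hat v_i)$ for all $i,j$, and equality on links. This is the case whenever the pairs form a supportable set under $\hat\phi$.

We use two graphs. In both, a state with subscript $ij$ is linked to $z_i$ and $z_j$.

- A *bow tie* has contracts $z_0,\dots,z_4$ and states $w_{01},w_{12},w_{02},w_{03},w_{34},w_{04}$.
- A *ladder* has contracts $z_0,\dots,z_3$ and states $w_{01},w'_{01},w_{12},w_{23},w'_{23}$.

Suppose that $\phi_x(x,z_i)\ne\phi_x(x,z_j)$ for each state $(x,u)$ and the two contracts $z_i,z_j$ linked to it. When the contracts are moved slightly, the implicit function theorem then gives each state a locally unique continuation, analytic in its two contracts. The resulting blocks are the *perturbations* of the original one. A bow tie with this property is *regular*. A ladder with this property is *regular* if, in addition, the Jacobian determinant of $(z_0,z_1)\mapsto(y_0,y_1,x_{01},x'_{01})$ is not identically zero, and likewise for $(z_2,z_3)$.

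**Lemma 4.** *Suppose $\phi$ and $\hat\phi$ satisfy Assumptions 1 and 2. If $\hat\phi$ supports all small perturbations of a regular bow tie or ladder, then $\hat\phi$ is a relabeling of $\phi$.*

The proof is in Appendix A.3. Each graph has two cycles, whereas the rival has only one free utility level. One cycle can be used to hold that level fixed, and the remaining indifferences then force (1) locally. Round trips carry the local identity to all levels. The use of closed hexagons is borrowed from web geometry, which Debreu (1960) applied to utility theory.

An assignment *displays* a block if the closure of its graph contains the pairs of the block.

**Lemma 5.** *Suppose $\phi$ satisfies Assumptions 1 and 2, and the reduced model or its dual has a tangency. Then there are $\bar\varepsilon>0$, a compact box $Z\subset\mathbb R^d$ with nonempty interior, and blocks $\mathcal B(\varepsilon,\zeta)$, for $(\varepsilon,\zeta)\in(0,\bar\varepsilon]\times Z$, with a common graph and the following properties.*

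*[5.1] The vertices are given by functions analytic on a neighborhood of $[0,\bar\varepsilon]\times Z$. The blocks are regular bow ties, regular ladders, or regular ladders of the dual model. For fixed $\varepsilon$, the parameter $\zeta$ is a local coordinate for their perturbations.*

*[5.2] Each block is displayed by an implementable assignment with at most five values.*

*[5.3] There is a sequence $\varepsilon_k\downarrow0$ such that, for any $\zeta_k\in Z$, one implementable assignment displays all the blocks $\mathcal B(\varepsilon_k,\zeta_k)$.*

Appendix A.4 proves this by magnifying the tangency until indifference curves become lines and parabolas, where the blocks can be written down explicitly.

### 4.4 Completing the Argument

We need some standard properties of globally subanalytic sets (van den Dries and Miller, 1994, 1996). This class is closed under projections and Boolean operations. It contains every subset of a compact box defined by finitely many equations and inequalities between functions analytic near the box. Moreover:

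(S1) A nonempty set $A\subseteq\mathbb R^N$ in the class satisfies $\dim(\operatorname{cl}A\setminus A)<\dim A$. It has dimension $N$ only if it has an interior point.

(S2) A nonempty-valued correspondence on an open box whose graph is in the class has a selection that is analytic on some smaller open box.

*Proof of Proposition 2.* By Lemma 3, Lemma 5 applies. Choose $(\zeta_k)$ dense in $Z$ and let $\boldsymbol y^*$ be the assignment given by [5.3]. Let $\lambda^*$ put positive, summable masses on the pairs of the blocks $\mathcal B(\varepsilon_k,\zeta_k)$. Its support lies in the closure of the graph of $\boldsymbol y^*$, so it is pairwise stable.

Relabelings preserve supportable sets, so [2.1] implies the other statements.

Under [2.2] or [2.3], the pairs of all the blocks $\mathcal B(\varepsilon_k,\zeta_k)$ are supported under $\hat\phi$ by one pair of profiles, bounded by some $K$. Let $A$ be the set of $(\varepsilon,\zeta)\in(0,\bar\varepsilon]\times Z$ for which $\hat\phi$ supports $\mathcal B(\varepsilon,\zeta)$ with numbers in $[-K,K]$. By [5.1], $A$ is globally subanalytic. It contains every $(\varepsilon_k,\zeta_k)$, so $\operatorname{cl}A\setminus A$ contains the $d$-dimensional set $\{0\}\times Z$. By (S1), $A$ has an interior point. Lemma 4, applied in the dual model if necessary, gives [2.1].

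Finally, consider any block $\mathcal B(\bar\varepsilon,\zeta)$. Under [2.4], $\hat\phi$ supports it by [5.2]. The block has at most twelve links, and by [5.2] the match with one couple for each link is pairwise stable under $\phi$. So $\hat\phi$ also supports it under [2.5]. In both cases Lemma 4 gives [2.1]. ∎

### 4.5 The Quasilinear Case

With $\phi=f-v$, a match is pairwise stable if and only if it maximizes the integral of $f$ given its marginals (NS, Section 4.2). We therefore obtain a result on inverse optimal transport that needs no parametric form for the cost.

**Corollary 1.** *Consider the surplus functions that are continuous on $X\times Y$, analytic in its interior, and not of the form $f_1(x)+f_2(y)$. If $f$ is one of them and $f-v$ fails single crossing, then $f$ has an optimal plan that is optimal for another such function $\hat f$ only if*
$$\hat f(x,y)=\alpha f(x,y)+f_1(x)+f_2(y)\quad\text{for some }\alpha>0\text{ and some }f_1,f_2.$$

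*Proof.* Take the plan $\lambda^*$, and let $c,\hat c$ be the cross differences of Remark 1. Equation (2) reads $\beta(t+c(x,y))=\beta(t)+\hat c(x,y)$. The numbers $r$ for which $\beta(t+r)-\beta(t)$ is independent of $t$ form a group. This group contains the range of $c$, a nondegenerate interval, and so equals $\mathbb R$. Hence the increasing function $\beta$ is affine, and $\hat c=\alpha c$ with $\alpha>0$. ∎

## 5 Identification without Analyticity

Proposition 2 extrapolates from local information and requires the rival to be analytic. With multidimensional types, income effects allow a different argument: the boundary between two market segments can reveal the prices charged in both.

For contracts $z,z'$ with distinct decisions in $Y^\circ$, let
$$H(z,z')=\{x\in X^\circ:\phi(x,z)=\phi(x,z')\}.$$

**Assumption 3.** *We have $n\ge2$, and the gradient $\phi_x$ exists and is continuous on $X^\circ\times Y^\circ\times\mathbb R$. Furthermore:*

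*(i) For each $(x,u)\in X^\circ\times\mathbb R$, the map $y\mapsto\phi_x(x,y,\psi(y,x,u))$ is injective on $Y^\circ$.*

*(ii) If a nonempty relatively open subset of $H((y,v),(y',v'))$ lies in $H((y,t),(y',t'))$, then $(v,v')=(t,t')$.*

Part (i) is the twist, or generalized Spence–Mirrlees, condition (Carlier, 2001; Trudinger, 2014). It makes each nonempty $H(z,z')$ a hypersurface. Part (ii) fails under quasilinearity, where boundaries depend only on price differences. It is a local relative of the revenue uniqueness property in Kazumura, Mishra, and Serizawa (2020).

**Proposition 3.** *Suppose $\phi$ satisfies Assumptions 1 and 3, and $\hat\phi$ satisfies Assumption 1. If every assignment with at most three values that is implementable under $\hat\phi$ is implementable under $\phi$, then $\hat\phi$ is a relabeling of $\phi$.*

In particular, any continuous generating function with the same implementable assignments as $\phi$ is a relabeling of it. The proof, in Appendix A.5, uses (ii) to translate the rival's prices in a two-item menu into true prices. Three-item menus then show that the translation of one price does not depend on the other item.

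**Example 1.** A consumer has taste $x_1\in[1,2]$ and wealth $x_2\in[0,1]$, and chooses a quality $y\in[0,1]$. Let $\phi=x_1y+U(x_2-v)$ with $U(c)=c-e^{-c}$. Part (i) holds because $\partial\phi/\partial x_1=y$. The boundary between two contracts is
$$x_1(y'-y)=(v'-v)+e^{-x_2}(e^{v'}-e^{v}).$$
Any arc of it determines $v'-v$ and $e^{v'}-e^v$. These are nonzero because $x_1>0$, so they determine $v$ and $v'$. Proposition 3 applies, although decisions are one-dimensional. ∎

The example is typical in the following sense, established in Appendix A.6.

**Proposition 4.** *Suppose $n\ge2$. There is a residual subset of $C^\infty(\mathbb R^{n+m+1})$, in the Whitney topology, with this property: every member whose restriction to $X\times Y\times\mathbb R$ satisfies Assumptions 1 and 3(i) also satisfies Assumption 3(ii).*

## 6 Discussion

### 6.1 Smoothness Is Not Enough

Analyticity cannot be weakened to smoothness in Proposition 2, and Assumption 3(ii) cannot be dropped from Proposition 3.

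**Example 2.** Let $X=Y=[0,1]^2$. Let $\rho_1$ be smooth, positive on $(0,1)$ and zero elsewhere, and put $\rho_2(v)=\rho_1(v)+\rho_1(v-10)$. For small $\varepsilon>0$, the functions
$$\phi_k(x,y,v)=x\cdot y-v+\varepsilon\rho_k(v)x_1y_2,\qquad k=1,2,$$
satisfy Assumptions 1 and 3(i). They have no flat tariff and, by Remark 2, fail single crossing.

Under either function, any two prices in a tariff $\Psi\boldsymbol u$ differ by at most 3. The prices are therefore all below 10 or all above 1. Now $\phi_2=\phi_1$ for $v<10$, and $\phi_2(x,y,v)=\phi_1(x,y,v-10)-10$ for $v>1$. Each such tariff thus induces the same choices in the other model, possibly after a shift by 10. The two models have the same implementable assignments.

With base point $(0,0)$, $x=(1,0)$ and $y=(0,1)$, the inverse round trip is $v\mapsto v-\varepsilon\rho_k(v)$. The set of points it moves has $k$ components. By Lemma 2.2, $\phi_2$ is not a relabeling of $\phi_1$. ∎

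### 6.2 Conclusion

Within the analytic class, assignments reveal either a pair of orders or the whole generating function up to relabeling. Single crossing, which makes the forward problem tractable, is exactly the case in which the inverse problem has many solutions.

These results assume that types and choices are observed exactly. The identifying market is constructed for the purpose, and we make no claim about an arbitrary market or about estimation from samples. We also do not know whether five decisions are needed in [2.4]. Two do not suffice. On $[0,1]^2$, the surpluses $(x-y)^3$ and $(x-y)^5$ both sort types between $y$ and $y'$ by their distance from $(y+y')/2$, yet they are not related as in Corollary 1.

## Appendix

### A.1 Proof of Proposition 1

Condition (3) has two equivalent forms, which we also use in Appendix A.2:

(3a) $x\mapsto\psi(y',x,\phi(x,y,v))$ is a strictly increasing, constant, or strictly decreasing function of $\iota(x)$, according to the sign of $\kappa(y')-\kappa(y)$.

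(3b) $y\mapsto\phi(x',y,\psi(y,x,u))$ is a strictly increasing, constant, or strictly decreasing function of $\kappa(y)$, according to the sign of $\iota(x')-\iota(x)$.

If both indices are nonconstant, choose interior points with $\iota(x_1)>\iota(x_0)$ and $\kappa(y_1)>\kappa(y_0)$. We may then replace the indices by their increasing transforms
$$\iota(x)=\psi(y_1,x,\phi(x,y_0,0)),\qquad\kappa(y)=\phi(x_1,y,\psi(y,x_0,0)).\tag{4}$$

[1.1] Suppose $x$ weakly prefers $(y,v)$ to $(y',v')$, where $\kappa(y')<\kappa(y)$. By (3a), every type with a higher index does so strictly. Hence supportable sets are comonotone.

Conversely, list a finite comonotone set as $(x_i,y_i)$ with both indices nondecreasing. Fix the price of any one element, and choose the other prices so that $x_{i+1}$ is indifferent between $z_i$ and $z_{i+1}$. By (3), $x_j$ weakly prefers $z_{i+1}$ to $z_i$ if $j>i$, and $z_i$ to $z_{i+1}$ if $j\le i$. So $z_j$ is optimal for $x_j$.

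For a general nonempty comonotone set $S$, fix $(\bar x,\bar y)\in S$ and give it price zero. The prices just constructed for finite subsets containing this pair satisfy
$$\psi(y,\bar x,\phi(\bar x,\bar y,0))\le t(x,y)\le\psi(y,x,\phi(x,\bar y,0)),$$
and so lie in a fixed interval $[-K,K]$. By compactness of $[-K,K]^S$, some price function satisfies all incentive constraints at once. Now apply Lemma 1.

[1.2] Neither index is constant, since there is no flat tariff. By (4), we may take the indices to be analytic in the interior, and we rescale them to have range $[0,1]$. The functions $(\iota\kappa)^k-v$, $k=1,2$, satisfy Assumptions 1 and 2, and by [1.1] they have the same supportable sets as $\phi$.

If both were relabelings of $\phi$, they would be relabelings of each other. At a base point where both indices vanish, (2) would give $\beta(t+c)=\beta(t)+c^2$ for all $t$ and all $c\in[0,1]$. Using $c=1/2$ twice contradicts the case $c=1$. ∎

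### A.2 Proof of Lemma 3

Steps 1–4 take place in the reduced model. The dual of $s$ is $r(y,x,u)=\phi_x(x,y,\psi(y,x,u))$. At corresponding points,
$$r_y=\phi_{xy}-\phi_{xv}\phi_y/\phi_v=-\phi_v\,s_x,$$
so $r_y$ and $s_x$ have the same sign.

*Step 1: If $s(\cdot,z)$ is nonconstant and $s(x,z)=s(x',z)$, then $x$ and $x'$ are twins.*

Let $c$ be the common value. The solutions of $s(\cdot,z)=c$ and the critical points of $s(\cdot,z)$ are isolated. Call a solution *upper* if $s(\cdot,z)>c$ immediately to at least one side of it, and *lower* if $s(\cdot,z)<c$ immediately to at least one side. Every solution is upper or lower.

Two upper solutions are limits of pairs of noncritical points with equal values. Such pairs are twins, as there is no tangency. Being twins is a closed equivalence relation, so all upper solutions are twins. The same holds for lower solutions. If both kinds exist, then $s(\cdot,z)-c$ changes sign at some solution, which is of both kinds.

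*Step 2: Indices.*

If $s_x\equiv0$, all types are twins and all round trips are the identity, which is excluded. So $\iota=s(\cdot,z_0)$ is nonconstant for some $z_0$. By Step 1, two types are twins exactly when $\iota$ takes the same value at them.

For every $z$ we can therefore write $s(\cdot,z)=f_z\circ\iota$. The function $f_z$ is continuous on the interval $\iota(\mathbb R)$, because $\iota$ restricted to a compact interval is a quotient map onto its image. By Step 1, $f_z$ is constant or injective, and hence constant or strictly monotone. The dual argument gives a nonconstant analytic $\kappa$ whose level sets are the classes of twin decisions, with each $r(\cdot,x,u)$ a monotone function of $\kappa$.

*Step 3: The function $D(x,y,v)=s_x(x,y,v)\,\iota'(x)\,\kappa'(y)$ does not take both signs.*

By a *line* we mean either a set $\mathbb R\times\{z\}$ or a set $\{(x,y,\psi(y,x,u)):y\in\mathbb R\}$. By Step 2, $D$ does not take both signs on any line. Let $M^+$ and $M^-$ be the closures of $\{D>0\}$ and $\{D<0\}$. They cover $\mathbb R^3$, since $D$ is analytic and not identically zero.

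If $D>0$ at one point of a line, then $D>0$ on that line except at isolated points. Passing to limits, $M^+$ contains both lines through each of its points. So does $M^-$.

If both sets are nonempty, their intersection $M$ contains a point $(x_0,y_0,t)$. Following four lines shows that $M$ contains every $(x_0,y_0,h_{xy}(t))$, where the base point is $(x_0,y_0)$. Since $t$ is not a common fixed point, the values $h_{xy}(t)$ fill a nondegenerate interval $T$. Following two more lines, $M$ contains the image of $\mathbb R^2\times T$ under the homeomorphism
$$(x,y,t')\mapsto(x,y,\psi(y,x,\phi(x,y_0,t'))).$$
Thus $M$ has an interior point. This is impossible because $D=0$ on $M$. Replacing $\kappa$ by $-\kappa$ if necessary, we have $D\ge0$.

*Step 4: Condition (3b) holds in the reduced model.*

Let $W(y)=\phi(x',y,\psi(y,x,u))$. If $\iota(x')=\iota(x)$, the two types are twins and $W$ is constant. Suppose $\iota(x')>\iota(x)$; the opposite case is symmetric. With $z=(y,\psi(y,x,u))$,
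$$W'(y)=-\phi_v(x',z)\,[s(x',z)-s(x,z)].$$
Since $D\ge0$, the function $f_z$ is nondecreasing when $\kappa'(y)>0$ and nonincreasing when $\kappa'(y)<0$. Hence $W'\kappa'\ge0$.

Twin decisions give the same value of $W$, so $W=\widetilde W\circ\kappa$ with $\widetilde W$ continuous. On the image of any compact interval, $\widetilde W$ has a nonnegative derivative except at finitely many points. It is therefore nondecreasing.

If it is not strictly increasing, then $W$ is constant on an open set and hence everywhere. Then $s(x',z)=s(x,z)$ along the whole indifference curve of $(x,u)$. By Step 1, $s(\cdot,z)$ is constant at each contract on this curve. The curve is then an indifference curve of every type, which gives the round trips a common fixed point, a contradiction.

*Step 5: Extension to $X\times Y$.*

Replace the indices by those in (4), which are defined and continuous on $X$ and $Y$. Suppose a continuous function $g$ on $X$ equals $k\circ\iota$ on $\gamma(\mathbb R)$, with $k$ strictly monotone or constant. Then $k$ maps a bounded interval onto a bounded interval. So it is continuous, and extends to the closure with the same monotonicity. By density, $g=k\circ\iota$ on $X$.

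This extends (3a) to all types, for decisions in $\delta(\mathbb R)$. Passing to the form (3b) and repeating the argument on $Y$ extends it to all decisions. ∎

### A.3 Proof of Lemma 4

We parametrize perturbations by their contracts. For each $K$, the perturbations that $\hat\phi$ supports with numbers in $[-K,K]$ form a closed set. By Baire's theorem, one of these sets contains a box. By (S2), on a smaller open box $Q$ the supporting numbers $\hat u_j,\hat v_i$ can be chosen as analytic functions of the contracts.

*Step 1: Separating the prices.* We find a block in $Q$, supporting numbers for it, and analytic functions $b_1,b_2$ such that $b_1(z_1)=\hat v_1$ at that block and
$$\hat\phi(x_{12},y_1,b_1(z_1))=\hat\phi(x_{12},y_2,b_2(z_2))\tag{5}$$
for all nearby $(z_1,z_2)$, where $x_{12}=x_{12}(z_1,z_2)$.

For a bow tie, fix $z_0$ and put
$$T_i(z_i,t)=\hat\psi(y_i,x_{0i},\hat\phi(x_{0i},y_0,t)),$$
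$$G(z_1,z_2,t)=\hat\phi(x_{12},y_1,T_1(z_1,t))-\hat\phi(x_{12},y_2,T_2(z_2,t)).$$
The equalities on links give $\hat v_i=T_i(z_i,\hat v_0)$ and $G(z_1,z_2,\hat v_0)=0$. If $G\equiv0$, take any block with this $z_0$, let $t$ be its value of $\hat v_0$, and put $b_i=T_i(\cdot,t)$.

Otherwise, fix $(z_1,z_2)$ such that $G(z_1,z_2,\cdot)$ has isolated zeros. By continuity, $\hat v_0$ equals a constant $t$ as $(z_3,z_4)$ varies. Then (5) holds with the indices $3,4$ in place of $1,2$ and with $b_i=T_i(\cdot,t)$. Exchange the names of the two wings.

For a ladder, put
$$G(z_0,z_1,t)=\hat\psi(y_0,x_{01},\hat\phi(x_{01},y_1,t))-\hat\psi(y_0,x'_{01},\hat\phi(x'_{01},y_1,t)),$$
so that $G(z_0,z_1,\hat v_1)=0$. Suppose $G\equiv0$. By regularity, the right side vanishes for all $t$ and an open set of $(y_0,y_1,x_{01},x'_{01})$, and hence identically. All round trips of $\hat\phi$ are then the identity, which is excluded.

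So $G(z_0,z_1,\cdot)$ has isolated zeros for a dense set of $(z_0,z_1)$. For these, and by continuity for all $(z_0,z_1)$, the number $\hat v_1$ is independent of $(z_2,z_3)$. Likewise $\hat v_2$ is independent of $(z_0,z_1)$. Fix $z_0$ and $z_3$, and put $b_i=\hat v_i$ for $i=1,2$.

*Step 2: A local identity.* From now on, $z_1$, $z_2$ and $x_{12}$ refer to the block found in Step 1. Put
$$a_1(x,u)=\hat\phi\big(x,y_2,b_2(y_2,\psi(y_2,x,u))\big).$$
For $(x,z)$ near $(x_{12},z_1)$, type $x$ is indifferent between $z$ and $(y_2,\psi(y_2,x,\phi(x,z)))$. By local uniqueness, $x$ is the type that appears in (5) for these two contracts. Thus
$$\hat\phi(x,y,b_1(y,v))=a_1(x,\phi(x,y,v))\quad\text{near }(x_{12},y_1,v_1).$$
Take $(x_{12},y_1)$ as base point and let $\beta=b_1(y_1,\cdot)$. Then (2) holds near $v_1$ for all $(x,y)$ near the base point.

*Step 3: Continuation.* Let $J$ be the largest open interval containing $v_1$ to which $\beta$ extends analytically. Fix $(x,y)$ near the base point, and write $h,\hat h$ for the round trips. The functions
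$$\hat h^{-1}\circ\beta\circ h\ \text{ on }h^{-1}(J),\qquad\hat h\circ\beta\circ h^{-1}\ \text{ on }h(J)$$
are analytic, and each agrees with $\beta$ on an open subinterval of $J$. By maximality, $h(J)=J$.

A finite endpoint of $J$ would be fixed by $h_{xy}$ for all $(x,y)$ near the base point. By analyticity it would be fixed for all $(x,y)$, which is excluded. Hence $J=\mathbb R$, and (2) holds everywhere by analyticity.

By (2), each $\hat h_{xy}$ maps $\beta(\mathbb R)$ onto itself. A finite supremum or infimum of $\beta$ would be a common fixed point, so $\beta$ is onto. Its critical points are therefore isolated. Differentiating (2) shows that each $h_{xy}$ maps critical points to critical points. For a critical point $t$, the continuous function $(x,y)\mapsto h_{xy}(t)$ would then be constant and equal to $t$, which is excluded. So $\beta$ has no critical points and is a homeomorphism.

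*Step 4: Orientation.* Lemma 2.2 gives $a,b$ satisfying (1), with $b(z_1)=\hat v_1$. The block is connected, so the equalities on links imply $\hat v_i=b(z_i)$ and $\hat u_j=a(w_j)$ at every vertex. For an unlinked pair we have $u_j>\phi(x_j,z_i)$, while
$$a(x_j,u_j)=\hat u_j\ge\hat\phi(x_j,y_i,\hat v_i)=a(x_j,\phi(x_j,z_i)).$$
Thus $a(x_j,\cdot)$ is increasing, and so is $\beta$. ∎

### A.4 Proof of Lemma 5

We speak of *points* and *curves*. If the tangency is in the reduced model (the primal case), points are contracts $(y,v)$ and curves are the graphs $\psi(\cdot,x,u)$ of states. If it is in the dual model (the dual case), points are states $(x,u)$ and curves are the graphs $\phi(\cdot,y,v)$ of contracts. In either case, the inequalities defining a block say that every point lies on or above every curve, and links are incidences. We use the notation of the primal case.

*Step 1: Two families of curves.* Let $(x_1,x_2,(y_0,v_0))$ be the tangency, with common slope $p_0$. For $(y,v,p)$ near $(y_0,v_0,p_0)$, there is a unique type near $x_i$ whose indifference curve through $(y,v)$ has slope $p$, and it depends analytically on $(y,v,p)$. Let $F_i(y,v,p)$ be the second derivative of that curve at $y$.

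The curves of this $i$th family locally solve $v''=F_i(y,v,v')$. Write $C_i(\cdot;v,p)$ for the one with value $v$ and slope $p$ at $y_0$. Then $(v,p)$ is a local coordinate for the corresponding states. There are two cases.

*Case A: $F_1\not\equiv F_2$.* Move the tangency slightly and renumber, so that $c=(F_2-F_1)/2>0$ at $(y_0,v_0,p_0)$.

*Case B: $F_1\equiv F_2$.* Put $c=1$. Here $C_1=C_2$, locally by uniqueness of solutions and globally by analyticity. Each state $(x,u)$ of the first family thus shares its curve with a type $\sigma(x,u)$ of the second, and $\sigma$ is analytic. If $\sigma_u\equiv0$, then $s(x_1,\cdot)=s(x_2,\cdot)$ on an open set, making $x_1$ and $x_2$ twins. So $\sigma_u\not\equiv0$.

*Step 2: Magnification.* Introduce coordinates $(\eta,\omega)$ for points and $(q_0,q_1)$ for curves:
$$(y,v)=\big(y_0+\varepsilon\eta,\ C_1(y_0+\varepsilon\eta;v_0,p_0)+c\varepsilon^2\omega\big),$$
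$$C_i(\cdot\,;v_0+c\varepsilon^2q_0,\ p_0+c\varepsilon q_1).$$
By Taylor's formula, this curve has the equation
$$\omega=q_0+q_1\eta+\chi_i\eta^2+\varepsilon R_i(\eta,q_0,q_1,\varepsilon),$$
with $R_i$ analytic, also at $\varepsilon=0$. Here $\chi_1=0$, while $\chi_2=1$ in Case A and $\chi_2=0$ in Case B. At $\varepsilon=0$ we use the following templates.

| Case | Points | Curves |
|---|---|---|
| A, primal | $(0,0)$, $(\pm1,\frac72)$, $(\pm2,8)$ | $\pm\frac72\eta$, $\ \pm\frac92\eta-1$, $\ \eta^2\pm2\eta$ |
| A, dual | $(\pm1,1)$, $(\pm2,\frac92)$, $(\pm3,9)$ | $\pm\frac72\eta-\frac52$, $\ \pm\frac92\eta-\frac92$, $\ \eta^2$ |
| B | $(0,0)$, $(1,1)$, $(2,4)$, $(3,9)$ | $\eta$ and $5\eta-6$ (once from each family), $\ 3\eta-2$ |

In each template every point lies on or above every curve. The incidence graph of the first is a bow tie with $z_0=(0,0)$. In the second, curves are contracts, and the graph is a bow tie with $z_0$ the parabola. The third gives a ladder in the primal case and a ladder of the dual model in the dual case.

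We now reposition the template. Add a constant to $\omega$ so that all points lie strictly above the parabola $\omega=2\eta^2$. Each curve reaches this parabola only over a bounded set of $\eta$. The map
$$(\eta,\omega)\mapsto(\eta+\ell,\ \omega+4\ell\eta+2\ell^2)$$
preserves the parabola, the vertical order, and the form of the curves. For large $\ell$ and some $L>1$, the template then has the following property.

(P) Every point has $1<\eta<L$ and lies strictly above $2\eta^2$. Every curve lies strictly below $2\eta^2$ at $\eta=1$ and at $\eta=L$.

*Step 3: Proof of [5.1].* In the first and third templates, let $\zeta$ list the coordinates of the points. Each curve passes through two points with different values of $\eta$. The implicit function theorem therefore gives its coordinates $(q_0,q_1)$ as analytic functions of $(\varepsilon,\zeta)$.

In the second template, let $\zeta$ list the coordinates of the curves. Each point lies on two curves with different slopes, and so is analytic in $(\varepsilon,\zeta)$. In all cases, the strict inequalities and (P) persist for $\zeta$ in a small box $Z$ and $0\le\varepsilon\le\bar\varepsilon$. For $\varepsilon>0$ we obtain blocks.

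For the second template, regularity is the difference in slopes just noted. For the others, the map from a curve to its heights at its two points has an invertible derivative. In terms of $(x,u)$, this says that $-\psi_x/\psi_u=\phi_x$ differs at the two points.

For the ladder, $(z_0,z_1)\mapsto(y_0,y_1,x_{01},u_{01})$ is a local diffeomorphism, and $x'_{01}=\sigma(x_{01},u_{01})$. The additional requirement thus follows from $\sigma_u\not\equiv0$, and likewise for $(z_2,z_3)$.

*Step 4: Combining blocks.* In the original coordinates, the parabola $\omega=2\eta^2$ is
$$B(y)=C_1(y;v_0,p_0)+2c(y-y_0)^2,$$
whatever the value of $\varepsilon$. At the tangency, $C_i''-B''\le-2c<0$. After shrinking $\bar\varepsilon$, every curve $C$ of every block has $C-B$ concave on $N=[y_0,y_0+L\bar\varepsilon]$.

Put $\varepsilon_k=\bar\varepsilon L^{-k}$. The intervals $I_k=(y_0+\varepsilon_k,y_0+L\varepsilon_k)$ are disjoint. By (P), the points of $\mathcal B(\varepsilon_k,\zeta_k)$ lie over $I_k$ and strictly above $B$. For each of its curves, $C-B$ is positive somewhere in $I_k$ and negative at both ends. By concavity, $C-B$ is negative and bounded away from zero on $N\setminus I_k$.

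Consequently each point lies above all the curves of the other blocks by a margin that depends only on that point. Each curve lies below all the points of the other blocks by a margin that depends only on that curve.

*Step 5: Proof of [5.2] and [5.3].* Take as menu the closure of the set of contracts $(\delta(y_i),v_i)$ of all the blocks $\mathcal B(\varepsilon_k,\zeta_k)$. This set is compact. Let $(x,u)$ be a state of one of the blocks. By Step 4, its type and all nearby types choose only among the contracts linked to it.

As functions of the reduced type, the utilities from these contracts have either one graph or two graphs that cross at $x$ with different slopes. (Two contracts share a graph only in the dual ladder.) Each linked contract is therefore optimal for all reduced types in a one-sided neighborhood of $x$. Since $\gamma$ is analytic and nonconstant, it is optimal for infinitely many types in every neighborhood of $\gamma(x)$.

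There are countably many links. We can thus choose, for each link, a sequence of such types converging to $\gamma(x)$, with no type used twice. Assign to these types the decision of the link, and to every other type any optimal decision. This assignment displays all the blocks and is implementable by Lemma 1, proving [5.3]. The same construction for a single block, which has at most five contracts, proves [5.2]. ∎

### A.5 Proof of Proposition 3

All types and decisions mentioned below are interior. We write $\hat z_i=(y_i,\hat v_i)$ for contracts evaluated under $\hat\phi$. The hypothesis and Lemma 1 give the following fact.

(O) Let an assignment choose $\hat\phi$-optimally from at most three contracts with distinct decisions $y_i$. Then there are prices $v_i$ such that $(y_i,v_i)$ is $\phi$-optimal, among the repriced contracts, for every type in the closure of the set assigned to $y_i$.

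*Step 1: Two contracts.* Let $y_1\ne y_2$. Let $A_1$, $A_2$ and $T$ be the sets of types that, under $\hat\phi$, strictly prefer $\hat z_1$, strictly prefer $\hat z_2$, or are indifferent. For prices $(v_1,v_2)$, put
$$d=\phi(\cdot,y_2,v_2)-\phi(\cdot,y_1,v_1).$$
By Assumption 3(i), $\nabla d\ne0$ wherever $d=0$. The set $T$ has empty interior. Otherwise we could assign $y_1$ and $y_2$ to dense subsets of a ball, and (O) would give prices for which $d$ vanishes on the ball.

Say that $(v_1,v_2)$ *fits* on an open set $N$ if $d\le0$ on $A_1\cap N$ and $d\ge0$ on $A_2\cap N$. These inequalities are then strict, because $d$ takes both signs near each of its zeros. As $A_1\cup A_2$ is dense,
$$\{d=0\}\cap N=\operatorname{cl}A_1\cap\operatorname{cl}A_2\cap N.$$
If $N$ is connected and meets both $A_1$ and $A_2$, this set is nonempty. By Assumption 3(ii), at most one pair of prices then fits on $N$.

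Call the pair $\hat z_1,\hat z_2$ *contested* if $A_1$ and $A_2$ are nonempty. By (O), a contested pair has a fit on $X^\circ$, which is unique. Denote it by $(p(\hat z_1,\hat z_2),p(\hat z_2,\hat z_1))$. Apply (O) twice, assigning all of $T$ first to $y_1$ and then to $y_2$. Both times the prices are this fit, so $d=0$ on $T$. Hence
$$A_1=\{d<0\},\qquad T=\{d=0\},\qquad A_2=\{d>0\}.\tag{6}$$

A contested pair is *exposed* in a three-item menu if some type in $T$ strictly prefers both contracts to the third. Take a small ball around this type on whose closure the third contract is strictly worst. The ball meets $A_1$ and $A_2$. The prices given by (O) for the menu fit on the ball, and so agree with the unique fit of the pair. The same ball shows that exposure survives small changes in the contracts.

*Step 2: The price $p(\hat z_1,\hat z_2)$ is locally constant in $\hat z_2$.*

Let the pair be contested, with fit $(v_1,v_2)$, and take $x\in T$. Put $u=\phi(x,y_1,v_1)$ and $P(y)=\phi_x(x,y,\psi(y,x,u))$. Choose $y_3$ such that $P(y_3)-P(y_1)$ is not a nonnegative multiple of $P(y_2)-P(y_1)$. This is possible because a continuous injection of an open segment into a ray cannot attain the endpoint of the ray.

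Let $N$ be an open neighborhood of $x$ such that $A_1\cap N$ is connected, and put $g=\hat\psi(y_3,\cdot,\hat\phi(\cdot,\hat z_1))$. We claim that
$$g(x')<g(x'')\quad\text{for some }x'\in T\cap N,\ x''\in A_1\cap N.\tag{7}$$

Suppose not. Since $T\cap N$ lies in the closure of $A_1\cap N$, the function $g$ equals a constant $t$ on $T\cap N$ and is at most $t$ on $A_1\cap N$. In the menu $\hat z_1,\hat z_2,(y_3,t)$ we may then assign $y_1$ to $A_1\cap N$, $y_3$ to $x$, and $y_2$ to the rest of $T\cap N$. Let $t_1,t_2,t_3$ be the prices from (O).

Since $n\ge2$, the type $x$ is not isolated in $T$. So all types in $T\cap N$ are $\phi$-indifferent between $(y_1,t_1)$ and $(y_2,t_2)$. Assumption 3(ii) gives $t_1=v_1$. The function $\phi(\cdot,y_3,t_3)-\phi(\cdot,y_1,v_1)$ vanishes at $x$ and is nonpositive on $\{d<0\}\cap N$. Its gradient at $x$, which is $P(y_3)-P(y_1)$, is therefore a nonnegative multiple of $\nabla d(x)=P(y_2)-P(y_1)$. This contradiction proves (7).

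Now let $\hat z_3=(y_3,t)$ with $g(x')<t<g(x'')$. Type $x'$ shows that $\hat z_1,\hat z_2$ is exposed in the menu $\hat z_1,\hat z_2,\hat z_3$. On the connected set $A_1\cap N$, the function $g-t$ takes both signs and hence vanishes somewhere. So $\hat z_1,\hat z_3$ is contested and exposed as well. Both pairs remain exposed when $\hat z_2$ is replaced by a nearby $\hat z_2'$. Thus $p(\hat z_1,\hat z_2')=p(\hat z_1,\hat z_3)$ for all such $\hat z_2'$.

*Step 3: Every pair with an indifferent type is contested.*

Fix $\hat z_1$ and $y_2\ne y_1$, and put $\hat g=\hat\psi(y_2,\cdot,\hat\phi(\cdot,\hat z_1))$. By Step 1, $\hat g$ is not constant on any open set. The pair $\hat z_1,(y_2,t)$ is contested exactly when $t\in J=(\inf\hat g,\sup\hat g)$. By Step 2, $p(\hat z_1,(y_2,t))$ equals a constant $v_1$ on $J$.

Put $g=\psi(y_2,\cdot,\phi(\cdot,y_1,v_1))$ and $\tau(t)=p((y_2,t),\hat z_1)$. By (6),
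$$\operatorname{sgn}(\hat g-t)=\operatorname{sgn}(g-\tau(t))\quad\text{for }t\in J.$$
By Assumption 3(i), $g$ has no local extremum. If $\hat g$ attained its supremum at $x\in X^\circ$, it would equal that supremum on the nonempty open set $\{g>g(x)\}$, which is impossible. The infimum is treated in the same way.

So $\hat g(X^\circ)=J$, proving the claim. Moreover, $g=\tau\circ\hat g$, and $\tau$ is strictly increasing from $J$ onto the interval $g(X^\circ)$. It is therefore continuous.

*Step 4: The relabeling.*

Fix $(x,\hat u)$ and let $\hat z(y)=(y,\hat\psi(y,x,\hat u))$. By Step 3 we may define, for $y\ne y'$,
$$\alpha(y,y')=\phi\big(x,y,p(\hat z(y),\hat z(y'))\big).$$
This function is symmetric by (6) and locally constant in $y'$ by Step 2. If $m\ge2$, then $Y^\circ\setminus\{y\}$ is connected, and so $\alpha$ is constant. If $m=1$ and $y<y'$, then $\alpha$ is unchanged by raising $y'$ or lowering $y$, and again it is constant. Call its value $a(x,\hat u)$.

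Given $\hat z=(y,\hat v)$, pick a type $x$ and a decision $y'\ne y$. Let $\hat z'$ be the contract with decision $y'$ that leaves $x$ indifferent under $\hat\phi$. The price $p(\hat z,\hat z')$ is independent of $y'$ by what we have just shown, and independent of $x$ by Step 3. Call it $b(y,\hat v)$. Then
$$\phi(x,y,b(y,\hat v))=a(x,\hat\phi(x,y,\hat v)).$$
Near any price, $b(y,\cdot)$ agrees with one of the functions $\tau$ of Step 3. It is thus continuous and strictly increasing.

Take an interior base point and let $\beta=b(y_0,\cdot)$. Then $\beta\circ\hat h_{xy}=h_{xy}\circ\beta$ for interior $(x,y)$, and by continuity for all $(x,y)$. A finite endpoint of $\beta(\mathbb R)$ would be fixed by every $h_{xy}$. This would give a flat tariff for $\phi$, contrary to Assumption 3(i). So $\beta$ is an increasing homeomorphism, and Lemma 2.2 completes the proof. ∎

### A.6 Proof of Proposition 4

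We use the multijet transversality theorem (Golubitsky and Guillemin, 1973, Theorem II.4.13). It implies the following. Let $\mathcal W$ be a submanifold, of codimension greater than $4N$, of the space of $k$-jets of functions at four distinct points of $\mathbb R^N$. Then the functions whose jets avoid $\mathcal W$ form a residual set.

Put $N=n+m+1$ and $k=4N$. Consider jets at four distinct points of the form $(x,y,v)$, $(x,y',v')$, $(x,y,t)$, $(x,y',t')$. They determine the $k$-jets at $x$ of
$$d=\phi(\cdot,y',v')-\phi(\cdot,y,v),\qquad e=\phi(\cdot,y',t')-\phi(\cdot,y,t),$$
by a surjective linear map. Let $\mathcal W$ consist of those for which $d(x)=0$, $\nabla d(x)\ne0$, and the jet of $e$ is a multiple of the jet of $d$ in the ring of $k$-jets.

For each such $d$, the multiples form a linear subspace of codimension $\binom{k+n-1}{n-1}\ge k+1$, which varies smoothly with the jet of $d$. So $\mathcal W$ is a submanifold of codimension greater than $4N$.

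Suppose a smooth $\phi$ satisfies Assumptions 1 and 3(i) but violates 3(ii) near a type $x$, with $(v,v')\ne(t,t')$. Strict monotonicity in the price forces both $v\ne t$ and $v'\ne t'$, so the four points are distinct. Near $x$, the function $e$ vanishes on the regular hypersurface $\{d=0\}$ and is therefore a smooth multiple of $d$. The jets of $\phi$ thus meet $\mathcal W$. ∎
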